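\documentclass[10pt,conference]{IEEEtran}

\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Uncorrectable Errors of Weight Half the Minimum Distance for Codes with up to $(d/6)^{d/2}$ Low-Weight Codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
For a binary linear code of minimum distance $d$, put $t=\lceil d/2\rceil$ and let $M$ be the number of codewords of weight at most $2t$ in a trial set.
At most $\binom{2t-1}{t}M$ errors of weight $t$ are uncorrectable.
The corresponding lower bounds of Yasunaga and Fujiwara require $M\le 2^d$.
The upper bound is shown here to be exact up to a factor $1-O(1/d)$ whenever $M\le(d/6)^{d/2}$, regardless of the code length.
In particular, it is exact up to such a factor for every code of length at most $d^2/9$.
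The proof also applies to nonlinear codes, and in that class both conditions are optimal apart from the constants $6$ and $9$.
For linear codes their optimality is left open.
For codes whose relative distance is bounded away from zero, the number of uncorrectable errors is also determined asymptotically at every relative weight bounded below the Johnson radius.
The main tool is a Johnson-type argument in which the number of codewords takes over the role of the length.
\end{abstract}

\section{Introduction}

Minimum distance decoding of a binary linear code corrects exactly one error in each coset.
When ties are broken lexicographically, every vector that covers an uncorrectable error is again uncorrectable~\cite{peterson}.
Helleseth, Kl\o ve, and Levenshtein~\cite{hkl} described the minimal uncorrectable errors as {\em larger halves\/} of codewords, and they called a set of codewords that produces all of them a {\em trial set}.
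Let $n$ be the length and $d$ the minimum distance.
The smallest weight of an uncorrectable error is $t=\lceil d/2\rceil$, so the number of such errors of weight $t$ is the leading coefficient of the error probability on a binary symmetric channel with little noise.
If a trial set has $M$ codewords of weight at most $2t$, this number is at most $U=\binom{2t-1}{t}M$~\cite[Corollary~7]{hkl}.

This paper asks when $U$ is asymptotically the true value.
Vectors of weight $t$ in one coset have disjoint supports, which gives a lower bound for every code, but one that loses a factor of order $n/d$.
Yasunaga and Fujiwara~\cite{yf08} proved a lower bound under the condition $M\le\binom{2t-1}{t}$, which they relaxed by a factor of two in a special case.
Their bound is $(1-o(1))U$ when $M=o(\binom{2t-1}{t})$, and they applied it to Reed-Muller codes of fixed order and to random linear codes; see also the journal version~\cite{yf10}.
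Their argument subtracts the overlaps of pairs of codewords, and it gives nothing once $M>2^d$.
For the error probability itself, the accuracy of the union bound has been studied at the level of exponents in~\cite{barg,bm,cm}.

We prove that the number of uncorrectable errors of weight $t$ is $(1-O(1/d))U$ as soon as
\begin{equation}
M\le (d/6)^{d/2}. \label{eq:cond}
\end{equation}
The admissible number of codewords thus grows from exponential in $d$ to $d^{(1/2-o(1))d}$.
For large $d$, condition~(\ref{eq:cond}) holds automatically when $n\le d^2/9$.
Hence no knowledge of the weight distribution is needed to apply the result to asymptotically good codes, or to BCH codes of rate bounded away from one.
If $M\le K^t$ for a constant $K$, the relative error is exponentially small in $d$.
These improvements are asymptotic: for short codes, or for very small $M$, the error term of~\cite{yf08} is the better one.

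Like the two main bounds of~\cite{yf08}, our bound does not depend on linearity.
For general binary codes, a construction of Kautz and Singleton shows that it fails at $M=d^{d/2+1}$ and $n=d^2$.
For linear codes we show only that it fails at $M=2^{O(d^2\log d)}$.
We also show that raising the exponent $d/2$ in~(\ref{eq:cond}) by a constant factor for linear codes would improve the sphere-packing bound at some distances well below $\sqrt n$.

Section~\ref{sec:pre} fixes the notation.
Section~\ref{sec:half} contains the main theorem, examples, and the results on optimality.
Section~\ref{sec:gen} treats weights above $t$, for which a good lower bound was asked for in~\cite{yf08}.
There we show that the union bound is asymptotically exact in a window above $t$ if the code has few enough low-weight codewords, and below the Johnson radius if $d$ is proportional to $n$.

\section{Larger Halves and Trial Sets}\label{sec:pre}

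Let $C$ be a binary linear code of length $n$ and minimum distance $d$, and let $t=\lceil d/2\rceil$.
We identify a vector with its support.
Its weight is $w(\bm v)$, and its leftmost nonzero position is $l(\bm v)$.
Write $\bm x\prec\bm y$ if $w(\bm x)<w(\bm y)$, or if the weights agree and $\bm x$ is lexicographically smaller.
An error is {\em uncorrectable\/} if it is not the least element of its coset.
The set of uncorrectable errors of weight $i$ is denoted by $E^1_i(C)$.

For $\bm c\neq\bm 0$, the relation $\bm v+\bm c\prec\bm v$ holds if and only if
\begin{equation}
\begin{split}
&2w(\bm v\cap\bm c)>w(\bm c),\quad\text{or}\\
&2w(\bm v\cap\bm c)=w(\bm c)\ \text{ and }\ l(\bm c)\in\bm v .
\end{split}\label{eq:beat}
\end{equation}
This property is preserved when $\bm v$ is enlarged.
The inclusion-minimal vectors having it are the {\em larger halves\/} of $\bm c$.
A set $T\subseteq C\setminus\{\bm 0\}$ is a {\em trial set\/} if each inclusion-minimal uncorrectable error is a larger half of a member of $T$~\cite{hkl}.
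The set $C\setminus\{\bm 0\}$ is an example.

Fix a trial set $T$ and put
\begin{align*}
T_i&=\{\bm c\in T: w(\bm c)\le 2i\},\\
E_i(\bm c)&=\{\bm v: w(\bm v)=i,\ \bm v+\bm c\prec\bm v\}.
\end{align*}
Every uncorrectable error contains a minimal one, so
\begin{equation}
\begin{split}
E^1_i(C)&=\bigcup_{\bm c\in T_i}E_i(\bm c),\\
|E^1_i(C)|&\le U_i:=\sum_{\bm c\in T_i}|E_i(\bm c)|.
\end{split}\label{eq:union}
\end{equation}
For given $i$ and $\bm c$, let the {\em layer\/} $\Omega_a$ consist of the vectors $\bm v$ of weight $i$ with $w(\bm v\cap\bm c)=a$.
It has size $\binom{w(\bm c)}{a}\binom{n-w(\bm c)}{i-a}$.
By~(\ref{eq:beat}), $E_i(\bm c)$ is made up of the layers with $a>w(\bm c)/2$, together with exactly half of the layer $a=w(\bm c)/2$ when $w(\bm c)$ is even.
So $U_i$ is an explicit function of the weight distribution of $T$.

A codeword $\bm c\in T_t$ has weight $2t-1$ or $2t$.
In both cases $E_t(\bm c)$ is the set of its larger halves of weight $t$, and there are $\binom{2t-1}{t}$ of them.
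We abbreviate
\begin{equation*}
M=|T_t|,\qquad U=U_t=\binom{2t-1}{t}M .
\end{equation*}

\section{A Bound for Errors of Weight Half the Minimum Distance}\label{sec:half}

We bound the union in~(\ref{eq:union}) from below by giving each $t$-set a single codeword as its label, in such a way that almost all $t$-subsets of $\bm c$ receive the label $\bm c$.
The label is found in two steps.
All but a few points of the $t$-set are used to produce a short list of candidates, and the remaining points single out one of them.

\subsection{Recognizing a Set from a Random Subset}

For a real vector $\psi$ indexed by points and a set $R$ of points, write $\psi(R)=\sum_{y\in R}\psi(y)$.
All norms are Euclidean.
The first lemma is Johnson's bound~\cite{johnson}, with an arbitrary vector in place of the normalized all-one vector.

\medskip
\begin{lemma}\label{lem:johnson}
Let $R_1,\dots,R_L$ be $r$-sets, any two of which share at most $b\le r$ points.
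Suppose that $\|\psi\|\le1$ and $\psi(R_h)\ge\sqrt\lambda$ for all $h$, where $\lambda>b\ge0$.
Then $L\le(r-b)/(\lambda-b)$.
\end{lemma}
\medskip
\begin{IEEEproof}
Let $f$ be the sum of the indicator vectors of the sets.
Then $L^2\lambda\le\langle\psi,f\rangle^2\le\|f\|^2\le Lr+L(L-1)b$.
\end{IEEEproof}
\medskip

For sets of size $r$ on $N$ points, the normalized all-one vector gives $\psi(R)=r/\sqrt N$.
The next lemma is the key step.
It says that, after some points of a member have been revealed, a family of few sets behaves in this respect as if it lived on few points.
Revealing points in random order and following the members that survive is familiar from entropy proofs of Kruskal-Katona type theorems, such as those in~\cite{chaoyu}.

\medskip
\begin{lemma}\label{lem:cap}
Let $\mathcal F$ be a nonempty family of at most $M_0$ sets of size $m$.
Let $1\le j\le m/2$ and $0<\eta<1$, and put
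\begin{equation*}
r=m-j,\quad N=\Bigl(M_0\,\frac{m!}{r!}\Bigr)^{1/j},\quad \lambda=(1-\eta)^2\frac{r^2}{N}.
\end{equation*}
One can assign a vector $\psi_x$ with $\|\psi_x\|\le1$ to each sequence $x$ of $j$ distinct points so that the following holds for every $c\in\mathcal F$.
If $X=(X_1,\dots,X_j)$ is a uniformly random sequence of distinct points of $c$, and $R=c\setminus\{X_1,\dots,X_j\}$, then
\begin{equation*}
\Pr\bigl[\psi_X(R)<\sqrt\lambda\,\bigr]\le 2\exp\Bigl(-\frac{\eta^2 j}{8}\sqrt{\frac rN}\Bigr).
\end{equation*}
\end{lemma}
\medskip
\begin{IEEEproof}
If no member of $\mathcal F$ contains all points of $x$, put $\psi_x=0$.
Otherwise, for $0\le h\le j$ let $\mathcal F_h$ be the set of members containing $x_1,\dots,x_h$.
For $h<j$ define
\begin{equation*}
a_h(y)=\biggl(\frac{|\{c'\in\mathcal F_h:y\in c'\}|}{(m-h)|\mathcal F_h|}\biggr)^{1/2}
\end{equation*}
if $y\notin\{x_1,\dots,x_h\}$, and $a_h(y)=0$ otherwise.
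The vector $a_h$ depends only on $x_1,\dots,x_h$ and has norm one.
Put $\psi_x=\frac1j\sum_{h<j}a_h$, so that $\|\psi_x\|\le1$.

Now fix $c$ and take $x=X$.
Put $b_h=\sqrt r\,a_h$, whose entries lie in $[0,1]$, and put $\theta=\sqrt{r/N}$.
The product
\begin{equation*}
\prod_{h<j}a_h(X_{h+1})^2=\frac{|\mathcal F_j|}{|\mathcal F|}\cdot\frac{r!}{m!}
\end{equation*}
is at least $N^{-j}$, because $c\in\mathcal F_j$.
By the inequality of arithmetic and geometric means, we therefore always have
\begin{equation}
S:=\sum_{h<j}b_h(X_{h+1})\ge j\theta. \label{eq:amgm}
\end{equation}
Let $\mu_h$ be the mean of $b_h$ over $c_h=c\setminus\{X_1,\dots,X_h\}$, and let $\rho_h$ be its mean over $R$.
Let $\mu$ and $\rho$ be the averages of the $\mu_h$ and of the $\rho_h$ over $0\le h<j$.
Since $\psi_X(R)=\sqrt r\,\rho$, we must show that $\rho<(1-\eta)\theta$ is unlikely.
We pass from $S$ to $\mu$ and then from $\mu$ to $\rho$.
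Both steps use the inequality $e^{\gamma z}\le1+(e^\gamma-1)z$, valid for real $\gamma$ and $z\in[0,1]$.
Put $\xi=\eta/2$.

Given $X_1,\dots,X_h$, the point $X_{h+1}$ is uniform on $c_h$.
So the conditional expectation of $e^{\gamma b_h(X_{h+1})}$ is at most $\exp((e^\gamma-1)\mu_h)$.
Successive conditioning gives
\begin{equation*}
\Ex\exp\bigl(\gamma S-(e^\gamma-1)j\mu\bigr)\le1 .
\end{equation*}
Take $\gamma=-\ln(1-\xi)$.
If $\mu\le(1-\xi)\theta$, then by~(\ref{eq:amgm}) the exponent is at least $j\theta(\gamma-\xi)\ge j\theta\xi^2/2$.
By Markov's inequality,
\begin{equation}
\Pr[\mu\le(1-\xi)\theta]\le e^{-j\theta\xi^2/2}. \label{eq:first}
\end{equation}

Given $X_1,\dots,X_h$, the set $R$ is a uniform $r$-subset of $c_h$.
By Maclaurin's inequality, the conditional expectation of $\prod_{y\in R}e^{-\xi b_h(y)}$ is at most the $r$-th power of the mean of $e^{-\xi b_h}$ over $c_h$.
This is at most $\exp(-r(1-e^{-\xi})\mu_h)$.
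Hence
\begin{equation*}
\Ex\exp\bigl(r\bigl((1-e^{-\xi})\mu_h-\xi\rho_h\bigr)\bigr)\le1
\end{equation*}
for each $h$.
By convexity of the exponential function, the same holds with $\mu,\rho$ in place of $\mu_h,\rho_h$.
If $\mu>(1-\xi)\theta$ and $\rho<(1-2\xi)\theta$, that exponent is at least
\begin{equation*}
r\theta\bigl((\xi-\xi^2/2)(1-\xi)-\xi(1-2\xi)\bigr)\ge r\theta\xi^2/2 .
\end{equation*}
So this event has probability at most $e^{-r\theta\xi^2/2}$.
Adding~(\ref{eq:first}) and using $r\ge j$ completes the proof.
\end{IEEEproof}
\medskip

Combining the two lemmas gives the labeling.

\medskip
\begin{lemma}\label{lem:label}
In the setting of Lemma~\ref{lem:cap}, suppose that any two members of $\mathcal F$ share at most $p$ points.
Suppose also that $j<k\le p<m$ and $\lambda>p-j$.
Put
\begin{equation*}
\varepsilon=2\exp\Bigl(-\frac{\eta^2 j}{8}\sqrt{\frac rN}\Bigr)
+\frac{m-p}{\lambda-(p-j)}\cdot\frac{\binom{p-j}{k-j}}{\binom{r}{k-j}} .
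\end{equation*}
Then each $k$-set can be labeled by one member of $\mathcal F$ so that, for every $c\in\mathcal F$, at most $2\varepsilon\binom mk$ of the $k$-subsets of $c$ have a label other than $c$.
\end{lemma}
\medskip
\begin{IEEEproof}
For a sequence $x=(x_1,\dots,x_j)$, let $\Lambda_x$ be the set of members $c'$ that contain $x_1,\dots,x_j$ and satisfy $\psi_x(c'\setminus\{x_1,\dots,x_j\})\ge\sqrt\lambda$.
Lemma~\ref{lem:johnson} with $b=p-j$ gives
\begin{equation*}
|\Lambda_x|\le\frac{m-p}{\lambda-(p-j)} .
\end{equation*}
Say that $(x_1,\dots,x_k)$ {\em selects\/} $c$ if $c$ is the only member of $\Lambda_{(x_1,\dots,x_j)}$ containing all $k$ points.

Take a uniformly random sequence of $k$ distinct points of $c$, and let $X$ consist of its first $j$ terms.
The probability that $c\notin\Lambda_X$ is bounded by Lemma~\ref{lem:cap}.
Given $X$, the other $k-j$ points lie in a specified member of $\Lambda_X\setminus\{c\}$ with probability at most $\binom{p-j}{k-j}/\binom r{k-j}$.
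So the sequence fails to select $c$ with probability at most $\varepsilon$.

Label a $k$-set by $c$ if more than half of its orderings select $c$, and label it arbitrarily if there is no such $c$.
If a $k$-subset of $c$ has another label, at least half of its orderings fail to select $c$.
Such subsets therefore form a fraction at most $2\varepsilon$.
\end{IEEEproof}
\medskip

We record one choice of the parameters, without trying to optimize the constants.
The case $g>0$ is needed only in Section~\ref{sec:gen}.

\medskip
\begin{lemma}\label{lem:param}
Let $K\ge2$ and $\sigma=t/K\ge256$, and let $g$ be an integer with $0\le g\le\sigma/192$.
For $M_0=K^t$, $m=2t+2g$, $p=t+2g$, and $k=t-g$, there are $j$ and $\eta$ for which Lemma~\ref{lem:label} applies with $\varepsilon\le3K^{-\sigma/128}$.
\end{lemma}
\medskip
\begin{IEEEproof}
Take $\eta=1/2$, $s=\lfloor\sigma/64\rfloor$, and $j=k-s$.
Then $r\ge t$, $p-j=3g+s\le\sigma/32$, and $j\ge t-\sigma\ge t/2$.
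It follows that $K^{t/j}\le K\cdot K^{1/(K-1)}\le2K$.
Since $m!/r!\le(2r)^j$, we get $N\le4Kr$, and hence $\lambda\ge\sigma/16$.
The first term of $\varepsilon$ is at most $2\exp(-\sigma\sqrt K/128)\le2K^{-\sigma/128}$.
The second is at most
\begin{equation*}
\frac{t}{\sigma/32}\Bigl(\frac{\sigma/32}{t}\Bigr)^{s}=(32K)^{1-s}\le K^{-\sigma/128},
\end{equation*}
because $s-1\ge\sigma/64-2\ge\sigma/128$.
\end{IEEEproof}

\subsection{The Lower Bound}

Odd and even minimum distances are treated together.

\medskip
\begin{theorem}\label{th:main}
Let $C$ be a binary linear code with minimum distance $d$, and let $T$ be a trial set for $C$.
Put $t=\lceil d/2\rceil$, $M=|T_t|$, and $U=\binom{2t-1}{t}M$.
\begin{enumerate}
\item[(a)] If $M\le(d/6)^{d/2}$, then
\begin{equation*}
(1-\kappa/d)\,U\le|E^1_t(C)|\le U,
\end{equation*}
where $\kappa$ is an absolute constant.
\item[(b)] If $M\le K^t$ with $2\le K\le t/256$, then
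\begin{equation*}
\bigl(1-12K^{-t/(128K)}\bigr)\,U\le|E^1_t(C)|\le U .
\end{equation*}
\end{enumerate}
\end{theorem}
\medskip
\begin{IEEEproof}
The upper bound is~(\ref{eq:union}).
Append a parity bit to the codewords of $T_t$, and let $\mathcal F$ be the family of their supports.
Its members have size $2t$.
Two of them differ in an even number of points, which is at least $d$ and hence at least $2t$.
So they share at most $t$ points.

Apply Lemma~\ref{lem:label} with $m=2t$ and $p=k=t$.
For each $\bm c\in T_t$, at least
\begin{equation*}
\binom{2t-1}{t}-2\varepsilon\binom{2t}{t}=(1-4\varepsilon)\binom{2t-1}{t}
\end{equation*}
vectors of $E_t(\bm c)$ carry the label of $\bm c$.
No vector has two labels, so
\begin{equation*}
|E^1_t(C)|\ge(1-4\varepsilon)U .
\end{equation*}
Part (b) now follows from Lemma~\ref{lem:param} with $g=0$.

For (a) we may assume that $t$ is large, by increasing $\kappa$.
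Take $M_0=(t/3)^t$, $j=t-2$, and $\eta=1/200$.
By Stirling's formula,
\begin{equation*}
N=\Bigl(\Bigl(\frac t3\Bigr)^{t}\frac{(2t)!}{(t+2)!}\Bigr)^{1/(t-2)}=(1+o(1))\frac{4t^2}{3e}.
\end{equation*}
Thus $\lambda$ tends to $(199/200)^2\cdot3e/4>2.01$, while $p-j=2$.
Therefore
\begin{equation*}
\varepsilon=e^{-\Omega(\sqrt t)}+\frac{t}{(\lambda-2)\binom{t+2}{2}}=O(1/t).
\end{equation*}
This proves (a).
\end{IEEEproof}
\medskip

The hypothesis on $M$ can be replaced by one on the length.

\medskip
\begin{corollary}\label{cor:length}
For every binary linear code with $n\le d^2/9$ and every trial set, $|E^1_t(C)|=(1-O(1/d))U$.
If $n\le t^2/512$, then
\begin{equation*}
|E^1_t(C)|\ge\bigl(1-12(2n/t)^{-t^2/(256n)}\bigr)U .
\end{equation*}
\end{corollary}
\medskip
\begin{IEEEproof}
The family $\mathcal F$ above lives on $n+1$ points, and no $(t+1)$-set lies in two of its members.
Hence
\begin{equation}
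M\le\binom{n+1}{t+1}\Big/\binom{2t}{t+1}\le(n/t)^{t+1}. \label{eq:pack}
\end{equation}
If $n\le d^2/9$, the middle expression is at most $(et/9)^t\,t^{O(1)}$.
Since $e/9<1/3$, condition~(\ref{eq:cond}) holds for large $d$.
If $n\le t^2/512$, the last expression is at most $(2n/t)^t$, and we use Theorem~\ref{th:main}(b) with $K=2n/t$.
\end{IEEEproof}
\medskip

We turn to some families of codes, with $T=C\setminus\{\bm 0\}$.

\subsubsection{Asymptotically Good Codes}
If $d\ge\delta n$ for a fixed $\delta>0$, Corollary~\ref{cor:length} gives $|E^1_t(C)|=(1-e^{-\Omega(n)})U$, whatever the weight distribution is.

\subsubsection{BCH Codes}
Corollary~\ref{cor:length} covers all primitive and extended primitive BCH codes of designed distance at least $3\sqrt n$.
A family of such codes with rate bounded away from one has $d=\Omega(n/\log n)$, so its long members are covered.

\subsubsection{Reed-Muller Codes}
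The code of order $r$ and minimum distance $d=2^\ell$ has $2^{r(\ell+1)}\le M\le2^{r(\ell+1)+2}$~\cite[Chapter~13]{ms}.
So~(\ref{eq:cond}) holds for large $d$ and all $r\le d/3$.
For $r\ge d/\ell$ we have $M>2^d$, and the conditions of~\cite{yf08} fail.

\subsubsection{Random Goppa Codes}
Let $q$ be a power of two with $t^2\le q\le t^3/6$.
Choose a monic $G\in\mathbb F_q[z]$ of degree $t-1$ uniformly at random.
Consider the binary Goppa code with polynomial $G^2$ whose positions are the nonroots of $G$ in $\mathbb F_q$.
A nonempty set $S$ of positions is a codeword exactly when $G^2$ divides the derivative of $\prod_{a\in S}(z-a)$~\cite[Chapter~12]{ms}.
This derivative is nonzero, so $d\ge2t-1$.
For $|S|\le2t$ its degree is at most $2t-2$, so $S$ is a codeword for at most one $G$.
The expected number of codewords of weight $2t-1$ or $2t$ is therefore at most
\begin{equation*}
\binom{q+1}{2t}\Big/q^{t-1}\le(e^2t/24)^t\,t^{O(1)} .
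\end{equation*}
Since $e^2/24<1/3$, with probability $1-e^{-\Omega(t)}$ either $d>2t$ or~(\ref{eq:cond}) holds.
Theorem~\ref{th:main} thus reaches lengths of order $d^3$ in this family.

\subsection*{Remarks}

Suppose that $C\setminus\{\bm 0\}$ satisfies~(\ref{eq:cond}).
Comparing its lower bound with the upper bound for another trial set shows that every trial set contains all but a fraction $O(1/d)$ of the nonzero codewords of weight at most $2t$.

We now examine how far~(\ref{eq:cond}) can be relaxed.
For an arbitrary binary code containing $\bm 0$, take $T=C\setminus\{\bm 0\}$ and define $E^1_t(C)$ by~(\ref{eq:union}).
These are the errors of weight $t$ that are decoded wrongly when $\bm 0$ is sent.
The proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:length} remain valid word for word.
Part (a) below shows that, in this class, the constants $6$ and $9$ cannot be lowered below $1$.

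\medskip
\begin{theorem}\label{th:sharp}
Take $T=C\setminus\{\bm 0\}$.
\begin{enumerate}
\item[(a)] For every power of two $d\ge4$, there is a nonlinear binary code containing $\bm 0$, with minimum distance $d$ and length $d^2$, for which $M=d^{d/2+1}$ and $|E^1_t(C)|=U/d$.
\item[(b)] There are binary linear codes with $d\to\infty$ for which $M\le2^{O(d^2\log d)}$ and $|E^1_t(C)|=O(U/d)$.
\end{enumerate}
\end{theorem}
\medskip
\begin{IEEEproof}
(a) We use the construction of~\cite{ks}.
Index the positions by $\mathbb F_d\times\mathbb F_d$, with $\{0\}\times\mathbb F_d$ first.
Let $C$ consist of $\bm 0$ and the graphs of the $d^{t+1}$ polynomials of degree at most $t=d/2$.
Each graph has weight $d$, and two graphs share at most $t$ points, so the minimum distance is $d$.
A vector in $E_t(\bm c)$ consists of $t$ points with distinct first coordinates, one of which is $0$.
Exactly $d$ graphs pass through these points, and the vector is a larger half of each of them.
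So it is counted exactly $d$ times in $U$.

(b) Let $C$ be a linear code with $Q$ cosets and $d\ge2t-1$, and suppose that $\nu=\binom nt/Q>1$.
Two vectors $\bm v'\prec\bm v$ of weight $t$ in one coset give $\bm v\in E_t(\bm v+\bm v')$.
By convexity there are at least $\frac12\binom nt(\nu-1)$ such pairs.
Hence $\lceil d/2\rceil=t$, and since $|E^1_t(C)|\le\binom nt$,
\begin{equation}
|E^1_t(C)|\le 2U/(\nu-1). \label{eq:dense}
\end{equation}
Take the narrow-sense primitive BCH code of designed distance $2t-1$ whose length satisfies $t\cdot t!\le n+1<2t\cdot t!$.
It has $Q\le(n+1)^{t-1}$, so $\nu\ge(1-o(1))t$.
Finally $M\le2^{O(d^2\log d)}$ by~(\ref{eq:pack}).
\end{IEEEproof}
\medskip

We have not closed the gap between Theorem~\ref{th:main}(a) and Theorem~\ref{th:sharp}(b) for linear codes, and there is an obstacle to doing so from below.
Suppose that $|E^1_t(C)|\ge U/2$ held for all linear codes with large $d$ and $M\le d^{(1/2+\alpha)d}$, for some $\alpha>0$.
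By~(\ref{eq:pack}), this would include all linear codes with large $d$ and $n\le d^{2+\alpha}$.
By~(\ref{eq:dense}), they would all satisfy $Q\ge\frac15\binom nt$.
This exceeds the sphere-packing bound $Q\ge\sum_{h<t}\binom nh$ by a factor of order $n/d$.
We know of no such improvement when $n$ is about $d^{2+\alpha}$.

\section{Extensions to Larger Weights}\label{sec:gen}

For $i>t$, Theorem~4 of~\cite{yf08} counts only those errors that are themselves larger halves.
We count all uncorrectable errors.
The first result places no condition on the length.

\medskip
\begin{theorem}\label{th:window}
Let $C$ be a binary linear code with trial set $T$.
Let $2\le K\le t/256$ and $t\le i\le t+t/(2^{13}K)$.
If $|T_i|\le K^t$, then
\begin{equation*}
\bigl(1-24K^{-t/(256K)}\bigr)U_i\le|E^1_i(C)|\le U_i .
\end{equation*}
\end{theorem}
\medskip
\begin{IEEEproof}
Put $g=i-t$, $k=t-g$, and $\sigma=t/K$.
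Enlarge each support in $T_i$ to size $2i$, using new points that belong to no other support.
Two of the resulting sets share at most $\lfloor(4i-d)/2\rfloor=t+2g$ points.
Lemmas~\ref{lem:label} and~\ref{lem:param} provide a labeling of the $k$-sets with $\varepsilon\le3K^{-\sigma/128}$.
For $\bm c\in T_i$ we have $w(\bm c)\ge2t-1$, and so $\binom{2i}{k}\le2^{2g+1}\binom{w(\bm c)}{k}$.
Thus at most a fraction $4^{g+1}\varepsilon$ of the $k$-subsets of $\bm c$ are labeled wrongly.

Say that $\bm c$ {\em owns\/} $\bm v\in E_i(\bm c)$ if all $k$-subsets of $\bm v\cap\bm c$ have the label of $\bm c$.
If $\bm c$ and $\bm c'$ both own $\bm v$, each of them meets $\bm v$ in at least $t$ points.
Then $w(\bm v\cap\bm c\cap\bm c')\ge2t-i=k$, which forces $\bm c=\bm c'$.

For $\bm v$ uniform in a layer $\Omega_a$, the set $\bm v\cap\bm c$ is a uniform $a$-subset of $\bm c$.
It has $\binom ak\le\binom i{2g}$ subsets of size $k$.
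Also, $E_i(\bm c)$ contains at least half of each layer that it meets.
So $\bm c$ owns all but a fraction $8\cdot4^g\binom i{2g}\varepsilon$ of $E_i(\bm c)$.

It remains to check that $4^g\binom i{2g}\le K^{\sigma/256}$.
This is clear for $g=0$.
For $1\le g\le\sigma/2^{13}$,
\begin{equation*}
4^g\binom i{2g}\le\Bigl(\frac{3t}{g}\Bigr)^{2g}\le(3\cdot2^{13}K)^{\sigma/2^{12}}\le K^{\sigma/256},
\end{equation*}
since the second expression increases with $g$ in this range and $3\cdot2^{13}\le K^{15}$.
\end{IEEEproof}
\medskip

When $d$ is proportional to $n$, a different argument reaches the Johnson radius $J(\delta)=(1-\sqrt{1-2\delta})/2$.
It is known that the error probability tends to zero below this radius~\cite{psw,kh}.
As in~\cite{kh}, we use list decodability in a double count, but here it serves to bound the overlaps in~(\ref{eq:union}).

\medskip
\begin{theorem}\label{th:johnson}
Fix $0<\delta\le1/2$ and $0<\tau<J(\delta)$.
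There is $\beta>0$ such that the following holds for all sufficiently large $n$.
For every binary linear code of length $n$ with $d\ge\delta n$, every trial set, and every $i\le\tau n$,
\begin{equation*}
(1-e^{-\beta n})U_i\le|E^1_i(C)|\le U_i .
\end{equation*}
\end{theorem}
\medskip
\begin{IEEEproof}
Note that $\tau<J(\delta)\le\delta\le1/2$.
Choose $\xi>0$ with
\begin{equation*}
\tau+2\xi<J(\delta),\qquad 2\xi\le(1/2-\tau)(\delta-\tau).
\end{equation*}
By the Johnson bound~\cite[Chapter~3]{guruswami}, every Hamming ball of radius $(\tau+2\xi)n$ contains at most $L$ codewords, where $L$ depends only on $\delta,\tau,\xi$.
Fix $\bm c\in T_i$ and put $m=w(\bm c)$.
It suffices to show that only a fraction $e^{-\Omega(n)}$ of $E_i(\bm c)$ lies in some $E_i(\bm c')$ with $\bm c'\in T_i\setminus\{\bm c\}$.

For a nonempty layer with $a\ge m/2$,
\begin{equation*}
\frac{|\Omega_{a+1}|}{|\Omega_a|}=\frac{m-a}{a+1}\cdot\frac{i-a}{n-m-i+a+1}\le\frac{\tau}{1-\tau}<1 .
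\end{equation*}
So the layers with $a>m/2+\xi n$ make up a fraction $e^{-\Omega(n)}$ of $E_i(\bm c)$.
Fix a nonempty layer with $m/2\le a\le m/2+\xi n$, and let $\bm v$ be uniform in it.

For $\bm c'\in T_i\setminus\{\bm c\}$, put $m'=w(\bm c')$ and $Y=w(\bm v\cap\bm c')$.
The number of points of $\bm c'$ outside $\bm c$ is
\begin{equation*}
u=\tfrac12\bigl(m'+w(\bm c+\bm c')-m\bigr)\ge d-i\ge(\delta-\tau)n .
\end{equation*}
Each of them lies in $\bm v$ with probability $(i-a)/(n-m)\le\tau$.
Therefore
\begin{equation*}
\Ex Y\le\tfrac12(m'-u)+\xi n+\tau u\le m'/2-\xi n .
\end{equation*}
Let $P(z)=\Pr[Y\ge z]$, $y=\lceil m'/2\rceil$, and $h=\lfloor\xi n\rfloor$.
Then $h\le y\le n$.

The variable $Y$ is a sum of two independent hypergeometric variables, with $i\le n$ draws in total.
Hoeffding's bound for sampling without replacement~\cite[Section~6]{hoeffding} gives $P(y)\le e^{-2\xi^2n}$.
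Hypergeometric distributions are log-concave, and log-concavity is preserved by convolution and by taking tail sums.
Since $P(0)=1$, it follows that $P(y-h)\ge P(y)^{1-h/y}$.
Consequently
\begin{equation*}
P(y)\le P(y)^{h/y}P(y-h)\le e^{-2\xi^2h}P(y-h).
\end{equation*}

If $\bm v\in E_i(\bm c')$, then $Y\ge y$.
If $Y\ge y-h$, then $w(\bm v+\bm c')=i+m'-2Y\le(\tau+2\xi)n$.
For each $\bm v$, the latter happens for at most $L$ codewords $\bm c'$.
Summing over $\bm c'$, we see that $\bm v$ lies in some $E_i(\bm c')$ with probability at most $Le^{-2\xi^2h}$.
As $E_i(\bm c)$ contains at least half of the layer, the claim follows.
\end{IEEEproof}

\section{Concluding Remarks}

The union bound gives the number of uncorrectable errors of weight $\lceil d/2\rceil$ up to a factor $1-O(1/d)$ whenever a trial set has at most $(d/6)^{d/2}$ codewords of weight at most $2\lceil d/2\rceil$.
The reason is that, in a family of this size, a typical half of a codeword belongs to no other codeword, however long the code is.
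For general binary codes the condition is optimal up to the constant $6$.
For linear codes, the largest admissible value of $\log M$ has order at least $d\log d$ and at most $d^2\log d$, and its true order remains open.
It is also open whether Theorem~\ref{th:johnson} extends beyond the Johnson radius.

\begin{thebibliography}{99}

\bibitem{barg} A.~Barg, ``On the asymptotic accuracy of the union bound,'' arXiv:cs/0412111, 2004.

\bibitem{bm} A.~Barg and A.~McGregor, ``Distance distribution of binary codes and the error probability of decoding,'' arXiv:cs/0407011, 2004.

\bibitem{chaoyu} T.-W.~Chao and H.-H.~H.~Yu, ``Kruskal-Katona-type problems via the entropy method,'' {\em J. Combin. Theory Ser. B}, vol.~169, 2024.

\bibitem{cm} A.~Cohen and N.~Merhav, ``Lower bounds on the error probability of block codes based on improvements on de Caen's inequality,'' {\em IEEE Trans. Inform. Theory}, vol.~50, no.~2, pp.~290--310, 2004.

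\bibitem{guruswami} V.~Guruswami, {\em List Decoding of Error-Correcting Codes}, Lecture Notes in Computer Science, vol.~3282, Springer, 2004.

\bibitem{hkl} T.~Helleseth, T.~Kl\o ve, and V.~Levenshtein, ``Error-correction capability of binary linear codes,'' {\em IEEE Trans. Inform. Theory}, vol.~51, no.~4, pp.~1408--1423, 2005.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.

\bibitem{johnson} S.~M.~Johnson, ``A new upper bound for error-correcting codes,'' {\em IRE Trans. Inform. Theory}, vol.~8, no.~3, pp.~203--207, 1962.

\bibitem{ks} W.~H.~Kautz and R.~C.~Singleton, ``Nonrandom binary superimposed codes,'' {\em IEEE Trans. Inform. Theory}, vol.~10, no.~4, pp.~363--377, 1964.

\bibitem{kh} D.~Kougang-Yombi and J.~H\k{a}z{\l}a, ``Weight distribution bounds to relate minimum distance, list decoding, and symmetric channel performance,'' arXiv:2604.02994, 2026.

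\bibitem{ms} F.~J.~MacWilliams and N.~J.~A.~Sloane, {\em The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{psw} F.~Pernice, O.~Sprumont, and M.~Wootters, ``List-decoding capacity implies capacity on the $q$-ary symmetric channel,'' in {\em Proc. ACM Symp. Theory of Computing}, 2025.

\bibitem{peterson} W.~W.~Peterson and E.~J.~Weldon, Jr., {\em Error-Correcting Codes}, 2nd ed., MIT Press, 1972.

\bibitem{yf08} K.~Yasunaga and T.~Fujiwara, ``Uncorrectable errors of weight half the minimum distance for binary linear codes,'' in {\em Proc. IEEE Int. Symp. Inform. Theory}, 2008; arXiv:0804.4042.

\bibitem{yf10} K.~Yasunaga and T.~Fujiwara, ``On correctable errors of binary linear codes,'' {\em IEEE Trans. Inform. Theory}, vol.~56, no.~6, 2010.

\end{thebibliography}
\end{document}
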